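# Quasianalytic Blur and the Limits of a Decomposition Method for Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hilb and Langer bound the number of iterations of parallel and sequential decomposition methods for the predual total variation problem by a multiple of $1/\beta$, where $\beta$ is the coercivity parameter. We determine how far this can be improved for deblurring on a cube with reflecting boundary and transfer function $e^{-\omega(|\xi|)}$, where $\omega$ is continuous, nondecreasing and unbounded. We work in the continuous setting, with fixed proper subdomains and initial value zero. The results hold for every nonconstant datum, and for exact as well as approximate local minimization. For subadditive $\omega$, the energy converges uniformly in $\beta$ if and only if $\int_1^\infty\omega(t)t^{-2}\,dt<\infty$. For Gaussian blur, any fixed relative reduction of the energy gap takes $\beta^{-1}\exp(-\Theta(\sqrt{\log(1/\beta)}))$ iterations in every dimension. For two symmetric subdomains in one dimension we find the constant in the exponent. The surrogate technique needs at least a multiple of $1/\beta$ inner iterations for all these blurs.

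## 1 Introduction

Large images are often restored by covering the image domain $\Omega$ with overlapping subdomains and correcting the current approximation on each of them. For the total variation model

$$\min_u\ \tfrac12\|Tu-g\|_{L^2}^2+\tfrac\beta2\|u\|_{L^2}^2+\lambda\int_\Omega|Du| \tag{1}$$

with $\lambda>0$, a direct splitting can converge to a wrong limit [11]. One therefore decomposes the predual problem

$$\min_{p\in K}\Big\{\mathcal D(p):=\tfrac12\|\operatorname{div}p-T^*g\|_{B^{-1}}^2\Big\},\qquad K:=\{p\in V:\ |p|\le\lambda\text{ a.e.}\}. \tag{2}$$

Here $V=H_0^{\rm div}(\Omega)$, $B=T^*T+\beta I$ and $\|f\|_{B^{-1}}^2=\langle f,B^{-1}f\rangle$. A minimizer $\hat p$ of (2) yields the solution $\hat u=B^{-1}(T^*g-\operatorname{div}\hat p)$ of (1).

For denoising, convergent decompositions of (2) are due to Hintermüller and Langer [6] and to Chang, Tai, Wang and Yang [3]. The latter use a constraint decomposition in the sense of Tai [15]. Hilb and Langer [5] extended this method to every bounded operator $T$ and to approximate local solutions. They proved an energy rate $O(1/n)$ with a constant proportional to $\|B^{-1}\|$. The estimates of Park [12, 13] also deteriorate with the conditioning of $B$.

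For a blur, $\|B^{-1}\|=1/\beta$, and $\beta$ is an auxiliary parameter that one would like to take small. It is not evident that the factor $1/\beta$ is real. The local problems contain the exact operator $B^{-1}$, and with a single subdomain one exact step solves (2).

We show that the answer is governed by the Denjoy–Carleman condition. Let $n_\beta$ be the number of iterations from $p^0=0$ needed to reduce the energy gap by a fixed factor. Consider transfer functions $e^{-a|\xi|^s}$, which include Lorentzian blur ($s=1$), atmospheric turbulence ($s=5/3$) and Gaussian blur ($s=2$); see [2]. On a cube, for fixed proper subdomains and every nonconstant $g$, we obtain the following as $\beta\to0$.

| Exponent | Number of iterations $n_\beta$ |
|---|---|
| $0<s<1$ | bounded |
| $s=1$ | between $\beta^{-c_1}$ and $\beta^{-c_2}$, with $0<c_1\le c_2<1$ |
| $s>1$ | $\beta^{-1}\exp\big(-\Theta\big((\log\frac1\beta)^{1/s}\big)\big)$ |

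The lower bounds come from an uncertainty principle. The norm $\|\cdot\|_{B^{-1}}$ forces the divergence of a correction to be very smooth, while the algorithm forces it to vanish on an open set.

For the upper bounds the difficulty is the constraint. If $d\ge2$, only $\operatorname{div}p$ is smooth, and $p$ itself may be rough and satisfy $|p|=\lambda$. Multiplication by a cutoff $\phi$ then creates a rough term $\nabla\phi\cdot p$, and there is no room in $K$ to correct it. Lemma 4.9 creates this room locally.

The closest lower bounds that we know are those of Park [14]. They concern the contraction factor of one sweep, in the worst case over data and initial values, whereas ours concern the whole trajectory for each datum. A different global operator in dual decomposition is treated in [10]. We borrow several classical tools: the passage from stable splittings to rates [5, 12, 15], cutoffs built from repeated convolutions [7, Section 1.3], and spectral inequalities [8]. The constant in Theorem 4.4 is the one known from polynomial approximation of the sign function [4].

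Section 2 fixes the setting and Section 3 recalls the algorithms. Section 4 states and proves the main results, and Section 5 compares them with known estimates. The surrogate technique is analysed in Section 6, and Section 7 concludes.

## 2 Fundamentals

### 2.1 Blur Setting

Let $\Omega=(0,\pi)^d$ with $d\ge1$. Scalar functions are extended to $\mathbb R^d$ so that they are even and $2\pi$-periodic in each variable. Vector fields are extended periodically with $p(Sx)=Sp(x)$ for every coordinate reflection $S$. This identifies $V$ with the periodic $H^{\rm div}$ fields that have this symmetry.

We write $\mathcal Ff(j)$, $j\in\mathbb Z^d$, for Fourier coefficients and normalize the $L^2$ norm by $\|f\|^2=\sum_j|\mathcal Ff(j)|^2$. This only rescales $\mathcal D$. The projection onto the frequencies $|j|\le N$ is $\Pi_N$. For a function $\nu$ on $[0,\infty)$ we set

$$\|f\|_\nu^2:=\sum_je^{2\nu(|j|)}|\mathcal Ff(j)|^2 .$$

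Throughout, $\omega:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and unbounded, with $\omega(0)=0$. The blur is

$$\mathcal F(Tu)(j)=e^{-\omega(|j|)}\mathcal Fu(j).$$

We take $\beta\in(0,1]$ and fix a nonconstant $g\in L^2(\Omega)$. The symbol of $B$ is $e^{-2\omega}+\beta$. With $\omega_\beta:=\min\{\omega,\frac12\log\frac1\beta\}$ we therefore have

$$2^{-1/2}\|f\|_{\omega_\beta}\le\|f\|_{B^{-1}}\le\|f\|_{\omega_\beta}, \tag{3}$$

$$\|f-\Pi_Nf\|\le\big(e^{-2\omega(N)}+\beta\big)^{1/2}\|f\|_{B^{-1}}. \tag{4}$$

Also $\|Tf\|_{B^{-1}}\le\|f\|$. Hence $\mathcal D(0)\le\frac12\|g\|^2$, and

$$\|\operatorname{div}p\|_{B^{-1}}\le2\|g\|\qquad\text{for }p\in K_0:=\{p\in K:\mathcal D(p)\le\mathcal D(0)\}. \tag{5}$$

### 2.2 Decomposition Setting

Let $\theta_1,\dots,\theta_M:\Omega\to[0,1]$ be $L$-Lipschitz with $\sum_i\theta_i=1$. We assume that the subdomains are *proper*, meaning that each $\theta_i$ vanishes on an open cube $O_i\subset\Omega$. The length

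$$\ell:=1/(20ML)$$

measures the overlap.

The set $K_i(p)$ of local corrections at $p\in K$ is the closure of $\theta_i(K-p)$ in $V$. Taking the closure ensures that exact local minimizers exist, and it does not change any infimum. Every $v\in K_i(p)$ satisfies $|\theta_ip+v|\le\lambda\theta_i$. In particular, $\operatorname{div}v=0$ on every open set where $\theta_i=0$.

### 2.3 Unique Continuation

We use two published theorems.

**Theorem 2.1** (Levinson; see [9, Section VII.A]). *Let $\mu$ be a finite complex measure on $\mathbb R$ with $\int_0^\infty(1+t^2)^{-1}\log|\mu|([t,\infty))\,dt=-\infty$. If the Fourier transform of $\mu$ vanishes on an interval, then $\mu=0$.*

**Theorem 2.2** ([16]; see also [1]). *Let $b,R>0$, and let $O\subset\{|x|<R\}$ have positive measure. There are $C>0$ and $\vartheta\in(0,1)$ with the following property. If $|\partial^\gamma f|\le M_f\,|\gamma|!\,b^{-|\gamma|}$ on $\{|x|<2R\}$ for all multi-indices $\gamma$, then*

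$$\sup_{|x|<R}|f|\le C\|f\|_{L^1(O)}^\vartheta M_f^{1-\vartheta}.$$

Write $\|f\|_{(b)}$ for $\|f\|_\nu$ with $\nu(t)=bt$. The Cauchy–Schwarz inequality gives $|\partial^\gamma f|\le C|\gamma|!\,(2/b)^{|\gamma|}\|f\|_{(b)}$. So for each $b>0$ there are $C$ and $\vartheta\in(0,1)$ with

$$\|f\|\le C\|f\|_{L^2(O_i)}^{\vartheta}\|f\|_{(b)}^{1-\vartheta},\qquad i=1,\dots,M. \tag{6}$$

## 3 Algorithm

We write Algorithms 1 and 2 of [5] in terms of corrections. Fix $\rho\in(0,1]$ and start from $p^0=0$. Given $p^n$, choose for $i=1,\dots,M$ a correction $v_i^n\in K_i(p^n)$ with

$$\mathcal D(p_{i-1}^n)-\mathcal D(p_{i-1}^n+v_i^n)\ge\rho\Delta_i^n,\qquad \Delta_i^n:=\max_{v\in K_i(p^n)}\big[\mathcal D(p_{i-1}^n)-\mathcal D(p_{i-1}^n+v)\big]. \tag{7}$$

Then set $p^{n+1}=p^n+\sigma\sum_iv_i^n$. There are two variants.

- **Parallel decomposition:** $p_{i-1}^n=p^n$ and $\sigma\in(0,1/M]$.
- **Sequential decomposition:** $p_{i-1}^n=p^n+\sigma\sum_{k<i}v_k^n$ and $\sigma\in(0,1]$.

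Exact local minimization is the case $\rho=1$.

**Definition 3.1.** Let $\mathcal E_n:=\mathcal D(p^n)-\mathcal D(\hat p)$. For $\varepsilon\in(0,1)$ put

$$n_\beta(\varepsilon):=\min\{n:\mathcal E_n\le\varepsilon\mathcal E_0\}.$$

All results hold for both variants and for every choice of corrections allowed by (7). Positive constants $c,C$ may depend on $d,\omega,g,\lambda,\sigma,\rho$ and the $\theta_i$. They never depend on $\beta$, on $n$ or on the choice of corrections. Dependence on $\varepsilon$ is marked by a subscript.

## 4 Convergence Analysis

### 4.1 Monotonicity

The following is a version of [5, Lemmas 4.1 and 4.9].

**Lemma 4.1.** *Let $\Delta^n:=\sum_i\Delta_i^n$. Then $p^n\in K_0$, and*

$$\mathcal E_n-\mathcal E_{n+1}\ge\rho\sigma\Delta^n,\qquad \sum_n\Delta^n\le\bar\Delta:=\frac{\|g\|^2}{2\rho\sigma},\qquad \|\operatorname{div}v_i^n\|_{B^{-1}}^2\le8\Delta_i^n .$$

*Proof.* Feasibility follows from $p^{n+1}=(1-\sigma)p^n+\sigma\sum_i(\theta_ip^n+v_i^n)$. In both variants, convexity gives

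$$\mathcal E_n-\mathcal E_{n+1}\ge\sigma\sum_i\big[\mathcal D(p_{i-1}^n)-\mathcal D(p_{i-1}^n+v_i^n)\big]. \tag{8}$$

This implies the first two inequalities. For $F(t)=\mathcal D(p_{i-1}^n+tv_i^n)$ we have $F(1)\le F(0)$. Since $\frac12v_i^n\in K_i(p^n)$,

$$\tfrac14\|\operatorname{div}v_i^n\|_{B^{-1}}^2=F(0)+F(1)-2F(\tfrac12)\le2\Delta_i^n.\qquad\square$$

### 4.2 Main Results

The assumptions of Section 2 remain in force. The first theorem decides when convergence is uniform in $\beta$.

**Theorem 4.2.**

*(i) If $\int_1^\infty\omega(t)t^{-2}dt=\infty$, then $n_\beta(\varepsilon)\to\infty$ as $\beta\to0$, for every $\varepsilon\in(0,1)$.*

*(ii) If $\int_1^\infty\omega(t)t^{-2}dt<\infty$ and $\omega$ is subadditive, then*

$$n_\beta(\varepsilon)\le C\varepsilon^{-1}e^{2\omega(C/\varepsilon)}\qquad\text{for all }\beta\in(0,1],\ \varepsilon\in(0,1).$$

The next two theorems quantify part (i) for $\omega(t)=at^s$ with $a>0$. Let

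$$N_\beta:=\Big(\frac1{2a}\log\frac1\beta\Big)^{1/s},$$

which is the frequency at which $e^{-2\omega}=\beta$.

**Theorem 4.3.** *Let $\omega(t)=at^s$ and $\varepsilon\in(0,1)$. For all sufficiently small $\beta$ the following hold.*

*(i) If $s=1$, then $\beta^{-c_1}\le n_\beta(\varepsilon)\le\beta^{-c_2}$, with constants $0<c_1\le c_2<1$.*

*(ii) If $s>1$, then $\beta^{-1}e^{-CN_\beta}\le n_\beta(\varepsilon)\le\beta^{-1}e^{-cN_\beta}$.*

**Theorem 4.4.** *Let $\omega(t)=at^s$ with $s>1$. Let $M=2$ and $\delta\in(0,\pi/2)$, and suppose that in $\Omega$*

$$\{\theta_1>0\}=\{x_1<\tfrac\pi2+\delta\},\qquad\{\theta_2>0\}=\{x_1>\tfrac\pi2-\delta\}.$$

*Then for every $\varepsilon\in(0,1)$, as $\beta\to0$,*

$$n_\beta(\varepsilon)\ge\frac1\beta\Big(\frac{1-\sin\delta}{1+\sin\delta}\Big)^{(1+o(1))N_\beta}.$$

*If $d=1$, equality holds.*

For a Gaussian of standard deviation $\varsigma$ we have $N_\beta=\varsigma^{-1}\sqrt{\log(1/\beta)}$. To the stated accuracy, the one-dimensional formula does not depend on $g$, $\lambda$, $\varepsilon$, $\rho$, $\sigma$ or the variant used.

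### 4.3 Auxiliary Results for the Lower Bounds

We first show that any progress requires $\operatorname{div}p$ to move a fixed distance in $L^2$.

**Lemma 4.5.** *We have $\mathcal E_0\ge c$. If $p\in K$ and $\mathcal D(p)-\mathcal D(\hat p)\le\varepsilon\mathcal E_0$, then $\|\operatorname{div}p\|\ge c_\varepsilon$.*

*Proof.* Since $g$ is nonconstant, there is a normalized multiple $\varphi$ of some $\prod_k\cos(j_kx_k)$, $j\ne0$, with $\gamma:=\langle g,\varphi\rangle>0$. Put $t=e^{-\omega(|j|)}$ and $q=-\nabla\varphi/|j|^2\in V$, so that $\operatorname{div}q=\varphi$. For $\mu=\min\{t\gamma,\lambda/\|q\|_\infty\}$,

$$\mathcal E_0\ge\mathcal D(0)-\mathcal D(\mu q)=\frac{\mu t\gamma-\mu^2/2}{t^2+\beta}\ge\frac{\mu t\gamma}4 .$$

Now let $w=\operatorname{div}p$, and split $g$ at a frequency $J$. Then

$$(1-\varepsilon)\mathcal E_0\le\langle w,B^{-1}Tg\rangle-\tfrac12\|w\|_{B^{-1}}^2\le e^{\omega(J)}\|g\|\,\|w\|+\tfrac12\|g-\Pi_Jg\|^2 .$$

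Choose $J$, independently of $\beta$, so that the last term is at most half of the left side. $\square$

Let $U(\beta)$ be the least constant such that $\|w\|^2\le U(\beta)\|w\|_{B^{-1}}^2$ whenever $w$ vanishes on one of the cubes $O_i$.

**Proposition 4.6.** *We have $\operatorname{div}p^n=\sum_iw_i^n$, where $w_i^n$ vanishes on every open set on which $\theta_i=0$, and $\|w_i^n\|_{B^{-1}}^2\le Cn$. Consequently*

$$\|\operatorname{div}p^n\|^2\le CnU(\beta)\qquad\text{and}\qquad n_\beta(\varepsilon)\ge c_\varepsilon/U(\beta).$$

*Proof.* Take $w_i^n=\sigma\sum_{k<n}\operatorname{div}v_i^k$. Lemma 4.1 and the Cauchy–Schwarz inequality give $\|w_i^n\|_{B^{-1}}^2\le8n\bar\Delta$. The rest follows from the definition of $U$ and Lemma 4.5. $\square$

For Theorem 4.4 we need the Chebyshev polynomials $\mathsf T_k$. Given $\alpha\in(0,1)$, set

$$H_k(z):=\mathsf T_k\Big(\frac{1+\alpha^2-2z^2}{1-\alpha^2}\Big),\qquad\Gamma(\alpha):=\frac{1+\alpha}{1-\alpha}.$$

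Then $|H_k|\le1$ on $\pm[\alpha,1]$, and $H_k\ge1$ on the imaginary axis. For $y\ge1$,

$$\tfrac12\big(y+\sqrt{y^2-1}\big)^k\le\mathsf T_k(y)\le\big(y+\sqrt{y^2-1}\big)^k. \tag{9}$$

At the value of $y$ corresponding to $z=0$, the base in (9) equals $\Gamma(\alpha)$. We write $\|\cdot\|_I$ for the maximum norm on an interval $I$.

**Lemma 4.7.** *Let $\Gamma'>\Gamma(\alpha)$. There is $C_0=C_0(\alpha,\Gamma')$ such that, for all integers $1\le J\le N$ and all real polynomials with $\deg P\le N$ and $\deg Q\le J$,*

$$\|Q\|_{[-1,1]}\le C_0^J\,\Gamma'^{\,N/2}\big(\|P\|_{[-1,-\alpha]}+\|P-Q\|_{[\alpha,1]}\big).$$

*Proof.* Let $k=\lceil(N+J)/2\rceil+1$, and consider

$$I:=\int_{\mathbb R}\frac{|Q(\mathrm iv)|^2}{H_k(\mathrm iv)}\,dv .$$

At $z=\mathrm iv$ the numerator equals $P(z)Q(-z)+(Q-P)(z)Q(-z)$. Both terms are $O(|z|^{-2})$ after division by $H_k$. Close the contour to the left for the first term and to the right for the second.

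The polynomial $H_k$ has $k$ simple zeros in each of the intervals $\pm(\alpha,1)$, and no others. Since $|\mathsf T_k'|\ge k$ at the zeros of $\mathsf T_k$, we have $|H_k'|\ge4\alpha k$ at the zeros of $H_k$. The residue theorem gives

$$I\le\frac\pi{2\alpha}\|Q\|_{[-1,1]}\big(\|P\|_{[-1,-\alpha]}+\|P-Q\|_{[\alpha,1]}\big).$$

By (9) there is $v_0>0$, independent of $k$, with $H_k(\mathrm iv)\le\Gamma'^{\,k}$ for $|v|\le v_0$. Expand $v\mapsto Q(\mathrm iv)$ in the Legendre polynomials of $[-v_0,v_0]$. On compact subsets of $\mathbb C$ these grow at most geometrically in the degree. Hence, with $C_1=C_1(v_0)$,

$$\|Q\|_{[-1,1]}^2\le C_1^J\int_{-v_0}^{v_0}|Q(\mathrm iv)|^2dv\le C_1^J\,\Gamma'^{\,k}I .$$

Combine the two estimates and use $k\le(N+J)/2+2$. $\square$

### 4.4 Auxiliary Results for the Upper Bounds

From now on let $q:=(1-\varepsilon/2)\hat p$. By convexity, $q\in K_0$ and $\mathcal D(q)-\mathcal D(\hat p)\le\frac\varepsilon2\mathcal E_0$. The next statement adapts [5, Proposition 4.10] to an arbitrary splitting.

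**Proposition 4.8.** *Let $\mu_0>0$ and $\Phi\ge1$. Suppose that for every $p\in K_0$ there are $r_1,\dots,r_M\in V$ with*

$$\sum_ir_i=q-p,\qquad\mu_0r_i\in K_i(p),\qquad\|\operatorname{div}r_i\|_{B^{-1}}\le\Phi .$$

*Then $n_\beta(\varepsilon)\le C\Phi^2/\varepsilon$, where $C$ may also depend on $\mu_0$.*

*Proof.* Let $n<n_\beta(\varepsilon)$, and take the splitting at $p^n$. Put $y_i=\operatorname{div}p_{i-1}^n-Tg$. For $0<\mu\le\mu_0$ the correction $\mu r_i$ is admissible, so

$$\Delta_i^n\ge-\mu\langle y_i,\operatorname{div}r_i\rangle_{B^{-1}}-\tfrac12\mu^2\Phi^2. \tag{10}$$

Lemma 4.1 gives $\|y_i-y_1\|_{B^{-1}}\le\sqrt{8M\Delta^n}$. Therefore

$$\tfrac12\mathcal E_n\le\mathcal D(p^n)-\mathcal D(q)\le-\sum_i\langle y_1,\operatorname{div}r_i\rangle_{B^{-1}}\le\frac{\Delta^n}\mu+\frac{M\mu\Phi^2}2+M\Phi\sqrt{8M\Delta^n}.$$

Letting $\mu\to0$ excludes $\Delta^n=0$. The choice $\mu=\mu_0\Phi^{-1}\sqrt{\Delta^n/\bar\Delta}$ yields $\mathcal E_n^2\le C\Phi^2(\mathcal E_n-\mathcal E_{n+1})$.

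Thus $1/\mathcal E_n$ increases by at least $1/(C\Phi^2)$ in each such step. Hence $n\le C\Phi^2/(\varepsilon\mathcal E_0)$ for all $n<n_\beta(\varepsilon)$, and Lemma 4.5 finishes the proof. $\square$

A *kernel* is a probability density $\zeta$ on $\mathbb R^d$ that is even in each variable and has finite first moment $m(\zeta)=\int|y|\zeta(y)\,dy$. Its Fourier transform is $\mathcal F\zeta(\xi)=\int\zeta(y)e^{-\mathrm i\xi\cdot y}dy$. For $f\in L^\infty(\Omega)$ put

$$G_\zeta f(x):=\int_{\mathbb R^d}\int_0^1y\,\zeta(y)f(x-ty)\,dt\,dy .$$

Then $G_\zeta f\in V$, and

$$\operatorname{div}G_\zeta f=f-\zeta*f,\qquad\|G_\zeta f\|_\infty\le m(\zeta)\|f\|_\infty. \tag{11}$$

The identity is checked on Fourier coefficients.

Fix a radial Schwartz kernel $\kappa$ whose Fourier transform is supported in the unit ball. Set $\kappa_R(y)=R^d\kappa(Ry)$ and $A:=6m(\kappa)$. The construction below has three further ingredients:

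- a bounded, nondecreasing, subadditive function $\nu\ge0$;
- kernels $\eta$ and $\zeta$ supported in $\{|y|\le\ell\}$;
- numbers $\ell_k>0$ with $\sum_{k\ge0}\ell_k\le\ell$.

We assume that the following quantities are finite:

$$S_1:=\sum_j|\mathcal F\eta(j)|e^{\nu(|j|)},\qquad S_2:=\sum_{k\ge0}\frac{e^{\nu(A/\ell_k)}}{2^k\ell_k},\qquad S_3:=\sup_j|\mathcal F\zeta(j)|e^{\nu(|j|)}.$$

Note that $S_1\ge1$. Subadditivity and Young's inequality give

$$\|(\eta*\chi)f\|_\nu\le S_1\|f\|_\nu\qquad\text{whenever }0\le\chi\le1. \tag{12}$$

For a periodic, reflection-symmetric set $E$, let $E^t:=\{\operatorname{dist}(\cdot,E)\le t\}$. The next lemma is the main step. It gives a local direction that points strictly into the constraint near $E$ and has a smooth divergence, however rough $p$ is.

**Lemma 4.9.** *There is a function $\psi$ with $0\le\psi\le2$, $\psi=2$ on $E^{2\ell}$ and $\psi=0$ outside $E^{5\ell}$, with the following property. For every $p\in K$ there is $z\in V$ with*

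$$|z+\psi p|\le\tfrac\lambda2\psi,\qquad\|\operatorname{div}z\|_\nu\le2S_1\big(\|\operatorname{div}p\|_\nu+\lambda S_2\big).$$

*Proof.* Let $t_0=3\ell$ and $t_{k+1}=t_k+\ell_k$. Define

$$\chi_k:=\min\big\{1,\ \ell_k^{-1}(t_{k+1}-\operatorname{dist}(\cdot,E))_+\big\},\qquad\psi_k:=2^{-k}\eta*\chi_k,\qquad\psi:=\sum_{k\ge0}\psi_k .$$

Then $\psi$ has the stated range and support. We have $|\nabla\chi_k|\le\ell_k^{-1}\chi_{k+1}$ a.e., and convolution with $\eta$ preserves this inequality. Hence

$$|\nabla\psi_k|\le2\ell_k^{-1}\psi_{k+1}. \tag{13}$$

Put $R_k=A/\ell_k$ and $b_0=0$. Define recursively

$$f_k:=\frac{\nabla\psi_k\cdot(b_k-p)}{\psi_{k+1}},\qquad b_{k+1}:=-G_{\kappa_{R_k}}f_k,$$

with $f_k=0$ where $\psi_{k+1}=0$. If $|b_k|\le\lambda/2$, then $|f_k|\le3\lambda/\ell_k$ by (13), and then $|b_{k+1}|\le\lambda/2$ by (11). So both bounds hold for all $k$.

The series $z:=\sum_k\psi_k(b_k-p)$ converges uniformly, and $|z+\psi p|\le\frac\lambda2\psi$. We have

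$$\nabla\psi_k\cdot(b_k-p)=\psi_{k+1}f_k,\qquad\psi_{k+1}\operatorname{div}b_{k+1}=\psi_{k+1}(\kappa_{R_k}*f_k-f_k).$$

Thus each level cancels the rough term of the preceding one:

$$\operatorname{div}\sum_{k\le n}\psi_k(b_k-p)=-\sum_{k\le n}\psi_k\operatorname{div}p+\sum_{k<n}\psi_{k+1}(\kappa_{R_k}*f_k)+\psi_{n+1}f_n .$$

The last term tends to zero uniformly, because $S_2<\infty$. The function $\kappa_{R_k}*f_k$ contains only frequencies $|j|\le R_k$, so

$$\|\kappa_{R_k}*f_k\|_\nu\le3\lambda\ell_k^{-1}e^{\nu(R_k)}.$$

By (12), the two sums converge absolutely in $\|\cdot\|_\nu$, with norms at most $2S_1\|\operatorname{div}p\|_\nu$ and $\frac32\lambda S_1S_2$. Hence $z\in V$, and the estimate holds. $\square$

**Proposition 4.10.** *There is $c_*>0$, depending only on the $\theta_i$, with the following property. If $m(\zeta)\le c_*\varepsilon$, then for every $p\in K$ there are $r_i\in V$ with $\sum_ir_i=q-p$, $\frac1{8M}r_i\in K_i(p)$ and*

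$$\|\operatorname{div}r_i\|_\nu\le CS_1^2\big(\|\operatorname{div}p\|_\nu+\|\operatorname{div}q\|_\nu+S_2\big)+CS_3 .$$

*The constant $C$ does not depend on $\nu$, $\eta$, $\zeta$ or $(\ell_k)$.*

*Proof.* Let $E_i=\{\theta_i\ge\frac1{2M}\}$. By the choice of $\ell$, we have $\theta_i\ge\frac1{4M}$ on $E_i^{5\ell}$. The functions

$$\tilde\theta_i:=\frac{(\theta_i-\frac1{2M})_+}{\sum_k(\theta_k-\frac1{2M})_+}$$

form a partition of unity. The denominator is at least $\frac12$, so they have a Lipschitz constant $L'$. Put $\phi_i=\eta*\tilde\theta_i$. Then $\sum_i\phi_i=1$, $|\nabla\phi_i|\le L'$ and $\operatorname{supp}\phi_i\subset E_i^\ell$. Set $c_*=1/(12ML')$ and $\varepsilon'=\varepsilon/(6M)$.

Let $\psi^{(i)}$ and $z^{(i)}$ be given by Lemma 4.9 for $E_i$. Since $|z^{(i)}|\le3\lambda$ and $|q|\le(1-\varepsilon/2)\lambda$, the field $q':=q-\varepsilon'\sum_iz^{(i)}$ lies in $K$. Define

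$$h_i:=\nabla\phi_i\cdot(q'-p),\qquad r_i:=\phi_i(q'-p)-G_\zeta h_i+\varepsilon'z^{(i)} .$$

As $\sum_ih_i=0$, we have $\sum_ir_i=q-p$. By (11),

$$\operatorname{div}r_i=\phi_i\operatorname{div}(q'-p)+\zeta*h_i+\varepsilon'\operatorname{div}z^{(i)} .$$

The norm estimate follows from (12), Lemma 4.9 and $|h_i|\le2\lambda L'$.

It remains to check admissibility. The field $G_\zeta h_i$ is bounded by $2\lambda L'm(\zeta)\le\varepsilon'\lambda$. It is supported in $E_i^{2\ell}$, where $\psi^{(i)}=2$. With $\gamma_i:=\phi_i+\varepsilon'\psi^{(i)}\le2$ we obtain

$$|r_i+\gamma_ip|\le\phi_i|q'|+|G_\zeta h_i|+\varepsilon'|z^{(i)}+\psi^{(i)}p|\le\lambda\gamma_i .$$

Both $r_i$ and $\gamma_i$ vanish outside $E_i^{5\ell}$. Let $\mu_i:=1/(8M\max\{\theta_i,\frac1{4M}\})$. This function is Lipschitz, and it satisfies $\mu_i\gamma_i\le1$ and $\theta_i\mu_ir_i=\frac1{8M}r_i$. Moreover,

$$|p+\mu_ir_i|\le(1-\mu_i\gamma_i)|p|+\mu_i|r_i+\gamma_ip|\le\lambda .$$

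Hence $p+\mu_ir_i\in K$, and so $\frac1{8M}r_i\in\theta_i(K-p)$. $\square$

### 4.5 Proof of Theorem 4.2

*Part (i).* By Proposition 4.6 it suffices to show that $U(\beta)\to0$. Otherwise there are $\beta_k\to0$ and functions $w_k$, all vanishing on the same cube, with $\|w_k\|=1$ and $\|w_k\|_{B^{-1}}\le C$. By (4) and the unboundedness of $\omega$, a subsequence converges in $L^2$. Its limit $w$ has norm one and vanishes on the cube. Fatou's lemma gives $\|w\|_\omega<\infty$.

Let $\tilde w$ be the convolution of $w$ with a smooth kernel of small support. Then $\tilde w$ vanishes on a smaller cube, and $\sum_j|\mathcal F\tilde w(j)|e^{\omega(|j|)}<\infty$. On each line parallel to an axis, $\tilde w$ is therefore the Fourier transform of a measure on $\mathbb Z$ with tails $O(e^{-\omega(t)})$.

Apply Theorem 2.1 in one coordinate direction after another to get $\tilde w=0$. Shrinking the kernel gives $w=0$, a contradiction.

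*Part (ii).* Take $\nu=\omega_\beta$, which is subadditive and at most $\omega$. We choose the other ingredients independently of $\beta$.

Let $\tilde\omega(t)=\omega(t)+\sqrt t$, and define $\xi_k$ by $\tilde\omega(\xi_k)=k/2$ for $k\ge1$. Then

$$\sum_k\frac1{\xi_k}=\int_{\xi_1}^\infty\frac{\lfloor2\tilde\omega(t)\rfloor}{t^2}\,dt<\infty .$$

Choose $k_0$ with $\max\{A,ed\}\sum_{k\ge k_0}\xi_k^{-1}\le\ell$, and put $\ell_k=A/\xi_{k+k_0}$. Since $te^{\omega(t)}\le Ce^{\tilde\omega(t)}$, we get

$$S_2\le C\sum_k2^{-k}e^{k/2}\le C.$$

Convolve the uniform densities on $[-e\sqrt d/\xi_k,\ e\sqrt d/\xi_k]$ for all $k\ge k_0$, and let $\eta$ be the $d$-fold tensor power of the result. It is supported in $\{|y|\le\ell\}$, and

$$|\mathcal F\eta(\xi)|\le\prod_{k\ge k_0}\min\Big\{1,\frac{\xi_k}{e|\xi|}\Big\}\le e^{k_0-2\tilde\omega(|\xi|)} .$$

Thus $S_1\le C$, and $\eta$ is smooth. It attains its maximum at $0$, since convolutions of even unimodal densities are even and unimodal.

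Finally let $\zeta=\eta\kappa_R/\int\eta\kappa_R$. For $R\ge C$ the denominator is at least $\eta(0)/2$, so $m(\zeta)\le2m(\kappa)/R$. By subadditivity,

$$|\mathcal F\zeta(\xi)|e^{\omega(|\xi|)}\le Ce^{\omega(R)}\int_{|y|\le R}|\mathcal F\eta(\xi-y)|e^{\omega(|\xi-y|)}dy\le Ce^{\omega(R)} .$$

A choice $R=C/\varepsilon$ ensures $m(\zeta)\le c_*\varepsilon$. By (3), (5) and Proposition 4.10, Proposition 4.8 applies with $\mu_0=1/(8M)$ and $\Phi=Ce^{\omega(C/\varepsilon)}$. $\square$

### 4.6 Proof of Theorem 4.3

Write $N=N_\beta$.

*Lower bounds.* Let $w$ vanish on $O_i$, and put $f=\Pi_Nw$. By (4),

$$\|f\|_{L^2(O_i)}\le C\|w-f\|\le C\sqrt\beta\,\|w\|_{B^{-1}} .$$

Apply (6) with $b=1$, and use $\|f\|_{(1)}\le e^N\|f\|$. This gives $\|f\|\le Ce^{CN}\|f\|_{L^2(O_i)}$, and therefore $U(\beta)\le C\beta e^{CN}$.

If $s=1$, apply (6) with $b=a$ instead. By (3), $\|f\|_{(a)}\le\sqrt2\|w\|_{B^{-1}}$, and therefore $U(\beta)\le C\beta^\vartheta$. Proposition 4.6 now yields both lower bounds.

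*Upper bounds.* Take $\nu(t)=\gamma\min\{t,N\}$. The constant $\gamma>0$ is fixed below, with $\gamma\le a$ if $s=1$. We have $\gamma t\le at^s+C$. For large $N$, the convex function $at^s-\gamma t$ attains its maximum over $[0,N]$ at $N$. So (3) gives

$$\|f\|_\nu\le C\|f\|_{B^{-1}},\qquad\|f\|_{B^{-1}}\le\beta^{-1/2}e^{-\gamma N}\|f\|_\nu . \tag{14}$$

Let $k=\lceil3\gamma N\rceil$, and take $\beta$ so small that $k>d$. Form the $k$-fold convolution of the uniform density on $[-\ell/(k\sqrt d),\ \ell/(k\sqrt d)]$, and let $\eta=\zeta$ be its $d$-fold tensor power. Its second moment gives $m(\zeta)\le\ell/\sqrt k$, which is at most $c_*\varepsilon$ for small $\beta$.

With $R=ekd/\ell$ we have $|\mathcal F\eta(j)|\le e^{-k}(R/|j|)^k$. Splitting the sum at $|j|=R$ and using $\nu\le k$, we obtain

$$S_3\le S_1\le CR^de^{\gamma R}.$$

Put $\ell_l=\ell k/((k+l)(k+l+1))$ for $l\ge0$. These numbers sum to $\ell$. For $l\le k$ we have $1/\ell_l\le6k/\ell$. For $l>k$ we have $1/\ell_l\le6l^2/\ell$ and $\nu\le l/3$. Hence

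$$S_2\le Cke^{6A\gamma k/\ell}.$$

By (5), (14) and Proposition 4.10, there is $C_d$, depending only on $d$, such that for $p\in K_0$ and large $N$

$$\|\operatorname{div}r_i\|_{B^{-1}}\le\beta^{-1/2}\exp\big(-\gamma N+C_d\gamma^2N/\ell\big).$$

Choose $\gamma=\ell/(2C_d)$, reduced to at most $a$ if $s=1$. Proposition 4.8 gives

$$n_\beta(\varepsilon)\le C\varepsilon^{-1}\beta^{-1}e^{-\gamma N}.$$

For $s=1$ we have $e^{-\gamma N}=\beta^{\gamma/(2a)}$. For small $\beta$, the constant factors in all four bounds are absorbed by a slight change of the exponents. $\square$

### 4.7 Proof of Theorem 4.4

Constants here may also depend on the auxiliary parameters $\Gamma'$, $\gamma$ and $\delta'$, which are fixed before $\beta\to0$.

*Lower bound.* Let $\alpha=\sin\delta$, $\Gamma'>\Gamma(\alpha)$ and $\gamma\in(1/s,1)$. Put $N=\lceil N_\beta\rceil$ and $J=\lceil N^\gamma\rceil$. For $n=n_\beta(\varepsilon)$ let $w=\operatorname{div}p^n$, and let $w_1=w_1^n$ be as in Proposition 4.6. Then

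$$w_1=0\ \text{ where }\cos x_1<-\alpha,\qquad w_1=w\ \text{ where }\cos x_1>\alpha. \tag{15}$$

Let $\Pi'_N$ be the projection onto $|j_1|\le N$. It also satisfies (4). For fixed $x_2,\dots,x_d$, write $\Pi'_Nw_1=P(\cos x_1)$ and $\Pi'_Jw=Q(\cos x_1)$. By (15), the function $P$ on $[-1,-\alpha]$ and the function $P-Q$ on $[\alpha,1]$ consist only of the tails $w_1-\Pi'_Nw_1$ and $w-\Pi'_Jw$.

We now use three facts: Lemma 4.7, Nikolskii's inequality $\|P\|_I\le(N+1)|I|^{-1/2}\|P\|_{L^2(I)}$ for polynomials of degree at most $N$, and $|d\cos x_1|\le dx_1$. Squaring and integrating over $x_2,\dots,x_d$ gives

$$\|w\|\le C^JN\,\Gamma'^{\,N/2}\big(\|w_1-\Pi'_Nw_1\|+\|w-\Pi'_Jw\|\big).$$

By (4) and Proposition 4.6, the first norm in the bracket is at most $C\sqrt{\beta n}$. By (4) and (5), the second is at most $C(e^{-2aJ^s}+\beta)^{1/2}$. This decays faster than every exponential in $N$, because $\gamma s>1$.

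Since $\|w\|\ge c_\varepsilon$ and $J=o(N)$, we conclude that $\beta n\ge\Gamma'^{\,-N}e^{-o(N)}$. Now let $\Gamma'\downarrow\Gamma(\alpha)$.

*Upper bound for $d=1$.* Let $\delta'\in(0,\delta)$, $\alpha=\sin\delta'$, $1<\Gamma'<\Gamma(\alpha)$ and $\gamma\in(0,1)$. Put $N=N_\beta$ and $k=\lfloor\gamma N/4\rfloor$. By (9),

$$Z:=\int_{-\alpha}^\alpha H_k^2\,dz\ge c\,\Gamma'^{\,2k}.$$

Define

$$\phi(x):=\frac1Z\int_{-1}^{\cos x}H_k^2\,\mathbf 1_{[-\alpha,\alpha]}\,dz,\qquad P(x):=\frac1Z\int_{-1}^{\cos x}H_k^2\,dz .$$

Then $P$ is a trigonometric polynomial of degree $4k+1$, and $\|\phi-P\|_{W^{1,\infty}}\le C/Z$. Both functions have $W^{1,\infty}$ norm at most $e^{CN}$.

We have $0\le\phi\le1$, with $\phi=1$ for $x\le\frac\pi2-\delta'$ and $\phi=0$ for $x\ge\frac\pi2+\delta'$. So there is $\mu_0>0$, independent of $\beta$, with $\theta_1\ge\mu_0$ where $\phi\ne0$ and $\theta_2\ge\mu_0$ where $\phi\ne1$.

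For $p\in K_0$ put $r=q-p\in H_0^1(0,\pi)$, $r_1=\phi r$ and $r_2=r-r_1$. Then $p+\mu_0r_i/\theta_i$ is a pointwise convex combination of $p$ and $q$. Hence $\mu_0r_i\in K_i(p)$.

Let $\tilde r$ be the sine series of $r$ truncated at frequency $(1-\gamma)N/2$. By (4), (5) and Poincaré's inequality, $\|\tilde r\|_{H^1}\le C$ and $\|r-\tilde r\|_{H^1}\le Ce^{-cN^s}$. Write

$$r_1'=(P\tilde r)'+((\phi-P)\tilde r)'+(\phi(r-\tilde r))' .$$

The first term has degree at most $(1+\gamma)N/2+1$ and $L^2$ norm at most $e^{CN}$. By (3), its $B^{-1}$ norm is at most $\beta^{-1/2}e^{-cN^s}$ for large $N$. For the other two terms use $\|\cdot\|_{B^{-1}}\le\beta^{-1/2}\|\cdot\|$. Since $s>1$, we obtain

$$\|r_1'\|_{B^{-1}}\le C\beta^{-1/2}\,\Gamma'^{\,-2k}.$$

The right side tends to infinity, and $\|r'\|_{B^{-1}}\le4\|g\|$, so the same bound holds for $r_2$. Proposition 4.8 gives $n_\beta(\varepsilon)\le C\varepsilon^{-1}\beta^{-1}\Gamma'^{\,-\gamma N}$. Finally let $\gamma\uparrow1$, $\Gamma'\uparrow\Gamma(\alpha)$ and $\delta'\uparrow\delta$. $\square$

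## 5 Comparison

### 5.1 The General Estimate of Hilb and Langer

By (5), the radius $R_{\hat p}$ in [5, Theorem 4.2] is bounded uniformly in $\beta$. That theorem therefore gives $n_\beta(\varepsilon)\le C/(\beta\varepsilon)$.

Theorem 4.3 shows that the power $\beta^{-1}$ cannot be lowered for general $T$. This holds even with two subdomains, exact local solutions and any single nonconstant datum. Conversely, under the hypotheses of Theorem 4.2(ii), the factor $\|B^{-1}\|$ can be replaced by $e^{2\omega(C/\varepsilon)}$, which involves only frequencies up to $C/\varepsilon$.

The slow convergence is also visible in the images $u^n=B^{-1}(Tg-\operatorname{div}p^n)$. Since $\|B\|\le2$, Lemma 4.5 and Proposition 4.6 give

$$\|u^n-\hat u\|\ge\tfrac12\big(\|\operatorname{div}\hat p\|-\|\operatorname{div}p^n\|\big)\ge c-C\sqrt{nU(\beta)} .$$

### 5.2 Additive Schwarz Methods

The method of [12, 13] allows every correction $v$ that is supported in a subdomain and satisfies $p^n+v\in K$. The proofs of our lower bounds use only that the iterates are feasible and that the local sets are convex, contain $0$ and consist of locally supported fields. They therefore apply to the continuous version of that method with $\sigma\le1/M$. The slowdown comes from localization itself, and not from the particular decomposition of the constraint.

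## 6 Surrogate Technique

The surrogate technique of [5, Section 6] removes $B^{-1}$ from the local problems. Let $\tau>\|B^{-1}\|=1/\beta$ and $F(v):=\mathcal D(p_{i-1}^n+v)$. In place of (7), take $v_i^n=v^{N_{\rm sur}}$, where

$$v^{l+1}\in\operatorname*{arg\,min}_{v\in K_i(p^n)}\Big\{F_l(v):=F(v)+\tfrac12\|\operatorname{div}(v-v^l)\|_{\tau I-B^{-1}}^2\Big\}.$$

We start from $v^0=0$, the reference point of (7). This agrees with [5, Algorithm 3] in the parallel case. The sequential version printed there starts from the correction $\theta_i(p_{i-1}^n-p^n)$ instead.

**Proposition 6.1.** *For every $\omega$ as in Section 2 and every $N_{\rm sur}\ge1$, this method satisfies*

$$N_{\rm sur}\,n_\beta(\varepsilon)\ge c_\varepsilon/\beta,$$

*with $c_\varepsilon$ independent of $N_{\rm sur}$ and $\tau$. If $N_{\rm sur}=1$ and $\tau\le2/\beta$, then also $n_\beta(\varepsilon)\le C/(\beta\varepsilon)$.*

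*Proof.* The quadratic part of $F_l$ is $\frac\tau2\|\operatorname{div}v\|^2$. Optimality of $v^{l+1}$ therefore gives

$$F(v^l)-F(v^{l+1})\ge F_l(v^l)-F_l(v^{l+1})\ge\tfrac\tau2\|\operatorname{div}(v^{l+1}-v^l)\|^2. \tag{16}$$

Hence $\|\operatorname{div}v_i^n\|^2\le2\beta N_{\rm sur}(F(0)-F(v_i^n))$. By (8) and the Cauchy–Schwarz inequality,

$$\|\operatorname{div}p^n\|^2\le M\|g\|^2\beta nN_{\rm sur}.$$

Lemma 4.5 gives the lower bound.

For $N_{\rm sur}=1$, redefine $\Delta_i^n:=F_0(0)-F_0(v_i^n)$. By (16), Lemma 4.1 holds with $\rho=1$. Take $r_i=\theta_i(q-p^n)$, for which $\|\operatorname{div}r_i\|\le C$ by (3) and (5). Then (10) and the bound $\|\operatorname{div}r_i\|_{B^{-1}}\le\Phi$ hold with $\mu_0=1$ and $\Phi^2=C\tau$. The proof of Proposition 4.8 now applies unchanged. $\square$

For $N_{\rm sur}=1$, [5, Corollary 6.4] gives a bound of order $\beta^{-2}$. Proposition 6.1 shows that the exact order is $\beta^{-1}$ for fixed $\varepsilon$ and $\tau\le2/\beta$. In the parallel case, the upper bound is also within the scope of the inexact framework of [12].

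## 7 Conclusion

For the blurs considered here with subadditive $\omega$, dual decomposition converges uniformly in $\beta$ exactly when the blur is non-quasianalytic. For Gaussian blur, the factor $1/\beta$ in the estimate of Hilb and Langer can be reduced by $\exp(\Theta(\sqrt{\log(1/\beta)}))$ and no further. In that case exact local solves save only this subpolynomial factor in outer iterations over a single surrogate step.

We have not shown that the constant of Theorem 4.4 is attained for $d\ge2$, nor that the dependence on $\varepsilon$ in Theorem 4.2(ii) is optimal. The exact exponent for $s=1$ also remains open. Our results concern the continuous one-level method and do not cover coarse spaces or momentum.
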